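# Monotone Classification with Exceptions: Near-Optimal Trade-offs between Probes and Errors

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In entity matching, candidate pairs become $n$ points with hidden binary labels, which a human reveals one *probe* at a time. Tao (PODS 2018) asked how the number of probes trades off against the errors that a monotone classifier makes on the points *not* probed. We answer this question up to logarithmic factors. Let $w$ be the dominance width of the input and $k$ the error of its best monotone classifier.

Our main result competes, on every input, with the best monotone rule of the form *accept / send to a human / reject*, chosen with knowledge of all labels. Suppose that an error costs $1$, a probe costs at most $1/2$, and the best rule costs $\mathrm{opt}$. Starting with no labels, we achieve total cost $\mathrm{opt}+\tilde O(\sqrt{w\cdot \mathrm{opt}}+w)$, including every probe spent on learning. The square-root term is necessary.

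We also determine the number of probes needed for every error ratio between $0$ and $2$. At ratio exactly $1$ it is $\tilde\Theta(w+w^{1/3}k^{2/3})$, whereas $\Omega(n)$ probes are needed if probed points count toward the error. Finally, we extend the square-root bound to every class of finite star number, allowing an output outside the class.

## KEYWORDS

Active Learning, Monotone Classification, Entity Matching, Clerical Review

## 1 INTRODUCTION

An entity matching system scores each candidate pair of records on $d$ similarity measures, turning it into a point of $\mathbb R^d$. A human can tell whether a pair is a match, but human time is limited, so most pairs must be decided automatically. These decisions should be monotone: raising a similarity score should never turn a match into a non-match.

A human verdict has two uses. It gives evidence about other pairs, and it settles the pair inspected. Active learning exploits the first use. The second underlies *clerical review* [9], in which clear matches are accepted, clear non-matches are rejected, and the band between them goes to a human.

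The best band depends on the labels, and learning it takes probes. We show that these probes can be placed so that their price is almost entirely repaid by the errors they remove. No assumption on the labels is needed.

### 1.1 Problem Definitions

Let $P$ be a set of $n\ge2$ points in $\mathbb R^d$, each with a hidden label $y(p)\in\{0,1\}$. A *probe* reveals one label. A point $p$ *dominates* $q$ if $p[i]\ge q[i]$ for all $i$. A classifier $F:\mathbb R^d\to\{0,1\}$ is *monotone* if $F(p)\ge F(q)$ whenever $p$ dominates $q$.

Write $\mathrm{err}(F,X)$ for the number of points of $X$ that $F$ mislabels, and $\mathrm{err}(F)=\mathrm{err}(F,P)$. Write $F\oplus G$ for the set of points of $P$ where $F$ and $G$ differ. The *minimum monotone error* $k$ is the least $\mathrm{err}(F)$ over monotone $F$. The *width* $w$ is the largest number of pairwise incomparable points of $P$.

Tao [17] posed two problems. Problem 1 asks for a monotone $F$ with small $\mathrm{err}(F)$. Our subject is the other one.

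> **Problem 2** (*Classification with Exceptions*). Probe a set $Z\subseteq P$ and return a monotone $F$. The *cost* is $|Z|$ and the *error* is $\mathrm{err}(F,P\setminus Z)$. Both should be small.

Given a *price* $\lambda>0$ per probe, define the *loss* as
$$\mathrm{err}(F,P\setminus Z)+\lambda|Z|.$$

A *review rule* is a pair $(G,H)$ of monotone classifiers. It probes the *band* $G\oplus H$ and uses the common verdict of $G$ and $H$ elsewhere. Equivalently, it is a monotone map to the ordered outcomes reject, review, accept. A rule with band size $b$ and $e$ errors outside the band has loss $e+\lambda b$. Let $\mathrm{opt}$ be the least loss of any review rule on the given labels.

**Remarks.** Every rule satisfies $\mathrm{err}(G)+\mathrm{err}(H)=2e+b$. Hence $\mathrm{opt}=k$ for all $\lambda\ge1/2$, and review helps only at lower prices. For $\lambda\le1/2$, an optimal rule satisfies
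$$2k\le \mathrm{err}(G)+\mathrm{err}(H)\le \mathrm{opt}/\lambda. \tag{1}$$
Thus $2\lambda k\le\mathrm{opt}\le k$. The labels $1,0,1,0,\dots,1,0$ on a line attain the lower end, so $\mathrm{opt}$ can be far below $k$.

The notation $\tilde O$ and $\tilde\Theta$ hides factors polylogarithmic in $n$.

### 1.2 Related Work

**Monotone Classification.** Tao's algorithm RPE [17] returns a monotone classifier with expected error at most $2k$ on all of $P$, using $O(w(1+\log\frac nw))$ probes in expectation. For Problem 2, he also showed that expected error $k/2$ requires $\Omega(n/k)$ probes.

Later work [18, 19] concerns Problem 1. Error $(1+\epsilon)k$ is achievable with $\tilde O(w/\epsilon^2)$ probes, and $\Omega(w/\epsilon^2)$ are needed. Finding an optimal classifier needs $\Omega(n)$ probes even for $d=1$. To our knowledge, these upper bounds are also the best available for Problem 2, although they make no use of the exemption. After optimizing $\epsilon$, they guarantee loss $k+\tilde O((\lambda w)^{1/3}k^{2/3}+w)$.

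**Review and Abstention.** Fellegi and Sunter [9] and Chow [7] characterize optimal three-way rules when the distributions are known. Abstaining where two classifiers disagree is known to speed up passive and active learning [5, 15]. Those results compete with classifiers that never abstain, and they count training labels separately. We use their basic observation that two disagreeing classifiers have average error $1/2$. Auditing [16] makes a query's price depend on its answer, but does not exempt queried points.

**Limited Feedback.** Seeing a label only after a particular action is the setting of apple tasting [13] and online selective classification [10]. Square-root and two-thirds-power regret are both familiar in partial monitoring [4]. Such regret bounds grow polynomially with the number of points, whereas ours grow polynomially with $\mathrm{opt}$ and only polylogarithmically with $n$. The online predictions also need not form a monotone classifier.

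### 1.3 Our Results

**Competing with Review Rules.** Our main result is the following.

**Theorem 1.** *Let $0<\lambda\le1/2$. For Problem 2:*

- *there is a polynomial-time randomized algorithm whose loss, in expectation and with probability at least $1-n^{-2}$, is at most*
$$\mathrm{opt}+O\big(\sqrt{w\cdot\mathrm{opt}\cdot\log n}+w\log^2n\big);$$
- *for all integers $w\ge1$ and $m\ge1/\lambda$, there is a planar set of $n=wm$ points and width $w$ on which every algorithm has, for some labeling, expected loss at least $\mathrm{opt}+\Omega(\sqrt{w\lambda n})$.*

Since $\mathrm{opt}\le\lambda n$, the lower bound is $\mathrm{opt}+\Omega(\sqrt{w\cdot \mathrm{opt}})$. The upper bound improves the guarantee of Section 1.2 in two ways: the benchmark drops from $k$ to $\mathrm{opt}$, and the exponent drops from $2/3$ to $1/2$. In particular, a review rule that probes no more than the algorithm can improve on its error by at most the additive term.

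The price $1/2$ is a sharp threshold. For every fixed $\lambda>1/2$, an additive term $\Omega(w^{1/3}k^{2/3})$ is unavoidable (Section 4.4).

**Error Ratios.** Next we measure error against $k$, as in [17]. For $\epsilon\in[-1,1]$, put $\epsilon_+=\max\{\epsilon,0\}$ and $\epsilon_-=\max\{-\epsilon,0\}$. With $w/0=\infty$, define
$$Q=w+\min\{w/\epsilon_+^2,\ w^{1/3}k^{2/3}\}+\epsilon_-n .$$

**Theorem 2.** *Let $\epsilon\in[-1,1]$. For Problem 2:*

- *there is a polynomial-time randomized algorithm, not given $k$, with expected error at most $(1+\epsilon)k$ and expected cost $O(Q\log^2n)$;*
- *for all integers $1\le w\le n$ and $1\le k\le n/2$, any algorithm guaranteeing expected error ratio $1+\epsilon$ has expected cost $\Omega(Q)$ on some planar input of size $n$, width $w$, and minimum monotone error at most $k$.*

As the ratio decreases, the cost first grows as in Problem 1. It stops growing at $\epsilon\approx(w/k)^{1/3}$, stays flat through ratio $1$, and eventually grows linearly in $\epsilon_-$. On a line, error $k$ therefore costs $\tilde O(n^{2/3})$ probes with exceptions and $\Omega(n)$ without them.

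**Arbitrary Classes.** Tao [17] ended by asking which general parameters lie behind his results. We give an answer for Theorem 1.

Define review rules and $\mathrm{opt}$ using pairs from any class $\mathbb C$. A *star* consists of points $p_1,\dots,p_s$ and classifiers $F_0,\dots,F_s\in\mathbb C$ such that, among these points, $F_i$ differs from $F_0$ exactly at $p_i$. The *star number* [12] is the size of the largest star. It is at least the VC dimension.

**Theorem 3.** *Let $\mathbb C$ have VC dimension $v\ge1$ and star number $s$, and let $0<\lambda\le1/2$. Allow $P$ to be a multiset and the output to be any labeling of $P$. Then:*

- *there is an algorithm with expected loss at most $\mathrm{opt}+O(\sqrt{v\cdot\mathrm{opt}}\,\log n+s^2\log^4n)$;*
- *for every such class, additive terms $\Omega(\sqrt{v\cdot\mathrm{opt}})$ and $\Omega(\lambda s)$ are each necessary on suitable inputs.*

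The leading additive term is thus governed by the VC dimension. The dependence on $s$ is not tight, and this algorithm is not claimed to be computationally efficient.

## 2 WARM UP: A SINGLE CHAIN

Throughout Sections 2 and 3, $\lambda\le1/2$. We use the following form of the Chernoff bound, proved in Appendix A.

**Proposition 1.** *If $X$ is a sum of independent 0–1 variables and $x>0$, then $|\sqrt X-\sqrt{\mathbf E X}|\le\sqrt x$ with probability at least $1-2e^{-x}$.*

### 2.1 The Best Band

Consider a chain with points $1,\dots,m$ in ascending order and labels $y_1,\dots,y_m$. On it, a review rule is a pair $0\le l\le r\le m$. The rule outputs $0$ on $(0,l]$, probes $(l,r]$, and outputs $1$ on $(r,m]$. Its loss is
$$L(l,r)=\lambda m+A(l)+B(r),$$
where
$$A(l)=\sum_{i\le l}(y_i-\lambda),\qquad B(r)=\sum_{i>r}(1-y_i-\lambda).$$

Let $l^*$ be the smallest minimizer of $A$ and $r^*$ the largest minimizer of $B$. Then $l^*\le r^*$. Otherwise $A(l^*)-A(r^*)$ and $B(r^*)-B(l^*)$ would both be negative, although their sum is $(l^*-r^*)(1-2\lambda)\ge0$.

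The best loss on the chain is therefore $K=L(l^*,r^*)$. In particular, $(0,l^*]$ contains at most $K$ ones, and $(r^*,m]$ at most $K$ zeros.

### 2.2 Algorithm

Let $J=\lceil\log_2n\rceil$ and $\pi_j=2^{j-J}$ for $0\le j\le J$. Give every point an independent uniform rank in $[0,1]$, once and for all. Let $S_j$ be the set of points of rank at most $\pi_j$. These sets are nested, and $S_J$ contains every point.

Fix $\Lambda=c\log n$ for a large constant $c$. An interval $I$ is *0-certified* in phase $j$ if the number $X$ of ones in $S_j\cap I$ satisfies
$$\sqrt X+\sqrt\Lambda<\sqrt{\pi_j\lambda|I|}.$$
Define *1-certified* in the same way, counting zeros.

```
Algorithm Search            /* l_0 = 0, r_0 = m */
1. for j = 0 to J
2.    probe the points of S_j in (l_j, r_j]
3.    if j < J then
4.       l_{j+1} = smallest l in [l_j, r_j] such that no (l, t]
                   with t <= r_j is 0-certified in phase j
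5.       r_{j+1} = largest r in [l_{j+1}, r_j] such that no (t, r]
                   with t >= l_{j+1} is 1-certified in phase j
6. return the smallest minimizer l of A and the largest
   minimizer r of B over [l_J, r_J]
```

Line 6 is possible because all labels in $(l_J,r_J]$ are known.

We will also need to *widen* the current band $(l,r]$. To widen it downward when $l\ge1$, probe point $l$. Then run Search with $r_0=l-1$ and with Line 5 replaced by $r_{j+1}=r_j$. The minimizer of $A$ that it returns becomes the new $l$. Widening upward is the mirror image. All runs use the same ranks.

### 2.3 Bounding the Overhead

Let $\mathcal E$ be the event that
$$\Big|\sqrt{|S_j\cap Y|}-\sqrt{\pi_j|Y|}\Big|\le\sqrt\Lambda \tag{2}$$
for every $j$ and every $Y$ that is an interval, the set of ones in an interval, or the set of zeros in an interval. By Proposition 1, $\mathcal E$ holds with probability at least $1-n^{-3}$. Assume it for the rest of this section, and put
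$$\beta_j=\sqrt{\Lambda\pi_jK}+\Lambda .$$

**Lemma 1.** *Consider the initial run or a downward widening. Let $l^\circ$ be the smallest minimizer of $A$ over $[0,r_0]$. The run returns $l^\circ$, and for every $j$,*
$$l_j\le l^\circ\le r_j,\qquad \pi_j\big(A(l_j)-A(l^\circ)\big)\le8\beta_j. \tag{3}$$
*The mirror statement holds for the upper end.*

*Proof.* By (2), a 0-certified interval $I$ has fewer than $\lambda|I|$ ones. Since $A(t)\ge A(l^\circ)$, no interval $(l^\circ,t]$ with $t\le r_0$ is 0-certified. Likewise, no interval $(t,r^*]$ is 1-certified.

Induction on $j$ now gives $l_j\le l^*\le r^*\le r_j$ in the initial run, and $l_j\le l^\circ\le r_j$ in a widening. So Line 6 returns the claimed value. Widenings only lower $l$, so $l^\circ\le l^*$ in every run.

Let $I=(l_{j+1},l^\circ]$ contain $x\le K$ ones. By Line 4, $I$ is not 0-certified in phase $j$, so (2) gives
$$\sqrt{\pi_j\lambda|I|}\le\sqrt{\pi_jx}+2\sqrt\Lambda .$$
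Squaring yields $\pi_j(\lambda|I|-x)\le4\beta_j$. We have $\lambda|I|-x=A(l_{j+1})-A(l^\circ)$ and $\pi_{j+1}=2\pi_j$, which proves (3) for $j+1$. For $j=0$, its left side is at most $\pi_0\lambda n\le1$. □

The next lemma says that the search overhead is paid only once, however often the band is widened.

**Lemma 2.** *After the initial run and any sequence of widenings, the band $(l,r]$ has the following properties.*

1. *All of its points have been probed.*
2. *The end $l$ minimizes $A$ over $[0,l]$, and $r$ minimizes $B$ over $[r,m]$.*
3. *A further widening increases $A(l)$ or $B(r)$ by at most $\lambda$.*
4. *Outputting $0$ below the band and $1$ above it has loss at most $L(l,r)+O(\sqrt{\Lambda K}+\Lambda\log n)$, counting all probes made.*

*Proof.* Properties 1 and 2 follow from Lemma 1. After a downward widening, the value of $A$ is at most $A(l-1)\le A(l)+\lambda$. This and its mirror image give Property 3.

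For Property 4, a point $i\le l$ contributes $y_i$ to $L(l,r)$, and probing it changes its contribution by $\lambda-y_i$. By symmetry, it suffices to bound the sum of $\lambda-y_i$ over probed points $i\le l$.

Let $u_j$ be the minimum of $l$ and the values of $l_j$ in the initial run and all downward widenings. Put $u_{J+1}=l$. Then $0=u_0\le\dots\le u_{J+1}$. Because the samples are nested, a point of $I_j=(u_j,u_{j+1}]$ has been probed exactly when it belongs to $S_j$.

Suppose $I_j$ is nonempty and contains $x\le K$ ones. Then $u_j$ is the value of $l_j$ in some run, whose output $l^\circ$ satisfies $A(l^\circ)\le A(u_{j+1})$. By (3),
$$\pi_j(\lambda|I_j|-x)=\pi_j\big(A(u_j)-A(u_{j+1})\big)\le8\beta_j .$$
Applying (2) to $I_j$ and to its ones gives
$$\sum_{i\in S_j\cap I_j}(\lambda-y_i)\le\pi_j(\lambda|I_j|-x)+2\sqrt{\Lambda\pi_j\lambda|I_j|}+\Lambda+2\sqrt{\Lambda\pi_jx}.$$
Since $\pi_j\lambda|I_j|\le\pi_jK+8\beta_j$, the right side is $O(\beta_j)$. Finally, $\sum_j\beta_j=O(\sqrt{\Lambda K}+\Lambda\log n)$. □

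## 3 THE GENERAL CASE: REVIEW RULES

This section proves Theorem 1. By Dilworth's theorem [8], $P$ can be partitioned into $w$ chains, and bipartite matching finds such a partition in polynomial time.

The verdicts obtained on different chains may violate monotonicity. We remove the violations by probing more points. This is a covering problem whose weights are initially hidden. We solve it within a factor of two, following the primal–dual method for vertex cover [3]. That factor costs nothing in the end, because every review rule pays for *two* covers.

### 3.1 Algorithm

A chain with current band $(l,r]$ has a *lower side* $(0,l]$ and an *upper side* $(r,m]$. The *expense* of the lower side is $A(l)-A(l^*)$, and that of the upper side is $B(r)-B(r^*)$. The algorithm computes these from the labels in the band, taking $l^*,r^*$ from the initial run.

A lower side and an upper side *conflict* if a point of the former dominates a point of the latter.

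```
Algorithm Reconcile
1. run Search on each chain; give every side a budget of 0
2. while some two sides conflict
3.    add 1 to the budget of each of the two
4.    for each of the two, widen the band into that side until
      the side is empty or its expense is at least its budget
5. return F, where F(p) = 1 iff p dominates a point of an upper side
```

Expenses never exceed $n$, so the loop ends after polynomially many iterations. The classifier $F$ is monotone. Since no conflict remains, it is $0$ on all lower sides and $1$ on all upper sides.

### 3.2 Bounding the Loss

Assume that $\mathcal E$ holds on all chains, which has probability at least $1-n^{-2}$. Let $K_1,\dots,K_w$ be the best losses on the individual chains.

On each chain, a monotone classifier $G$ has a threshold $t$: it is $0$ exactly on $(0,t]$. Define its *demand* on the lower and upper sides as
$$A(\min\{t,l^*\})-A(l^*)\quad\text{and}\quad B(\max\{t,r^*\})-B(r^*).$$
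Both are nonnegative. Let $\psi(t)$ be their sum, and let $\Psi(G)$ be the total demand over all chains.

**Lemma 3.** *Every review rule $(G,H)$ has loss at least $\sum_iK_i+\Psi(G)+\Psi(H)$.*

*Proof.* Fix a chain. We claim that $\psi(t)\le A(t)-A(l^*)$. Equality holds for $t\le l^*$, and $\psi(t)=0$ for $l^*\le t\le r^*$. For $t>r^*$, the assumption $\lambda\le1/2$ gives
$$\psi(t)=\sum_{r^*<i\le t}(y_i-1+\lambda)\le\sum_{r^*<i\le t}(y_i-\lambda)=A(t)-A(r^*)\le A(t)-A(l^*).$$
Symmetrically, $\psi(t)\le B(t)-B(r^*)$.

Let $a\le b$ be the thresholds of $G$ and $H$, in either order. Then $L(a,b)\ge K+\psi(a)+\psi(b)$. Summing over the chains proves the lemma. □

**Lemma 4.** *For every monotone $G$, the final expenses sum to at most $2\Psi(G)+5w$.*

*Proof.* At the start of each iteration, every nonempty side has expense at least its budget.

Consider an iteration in which a lower-side point $p$ dominates an upper-side point $q$. Monotonicity forces $G(p)=1$ or $G(q)=0$. If $G(p)=1$, the threshold of $G$ on the chain of $p$ is below the current $l$. By Lemma 2(2), the demand of $G$ on this side is at least its expense, and hence at least its budget. Charge the iteration to this side. Otherwise, charge it to the side of $q$, for which the same statement holds.

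Each charge is followed by a unit increase of the side's budget. A side is therefore charged at most one more time than its demand. So there are at most $\Psi(G)+2w$ iterations, and the budgets sum to at most $2\Psi(G)+4w$. By Lemma 2(3), each of the $2w$ expenses exceeds its budget by at most $\lambda\le1/2$. □

Let $(G,H)$ be an optimal rule. Averaging Lemma 4 over $G$ and $H$ and applying Lemma 3, the final bands satisfy
$$\sum_{\text{chains}}L(l,r)\le\sum_iK_i+\Psi(G)+\Psi(H)+5w\le\mathrm{opt}+5w.$$
By Lemma 2(4), Cauchy–Schwarz, and $\sum_iK_i\le\mathrm{opt}$, the remaining overhead is
$$\sum_iO\big(\sqrt{\Lambda K_i}+\Lambda\log n\big)=O\big(\sqrt{w\cdot\mathrm{opt}\cdot\log n}+w\log^2n\big).$$
The loss never exceeds $n$, so the bound also holds in expectation. This proves the first bullet of Theorem 1.

### 3.3 Lower Bound

Place $w$ mutually incomparable chains of length $m$ in the plane, as in [17]. Label each point $1$ independently with probability $\lambda$.

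A probed point costs $\lambda$. Given everything the algorithm sees, an unprobed point is mislabeled with probability at least $\min\{\lambda,1-\lambda\}=\lambda$. So every algorithm has expected loss at least $\lambda n$.

A review rule can decide separately for each chain whether to probe all of it or output $0$ on all of it. Thus, for $X\sim\mathrm{Bin}(m,\lambda)$,
$$\mathbf E[\mathrm{opt}]\le w\,\mathbf E\min\{X,\lambda m\}=\lambda n-\tfrac w2\,\mathbf E|X-\lambda m|.$$

Put $Y=X-\lambda m$ and $\sigma^2=\mathbf EY^2\ge\lambda m/2\ge1/2$. Then $\mathbf EY^4\le3\sigma^4+\sigma^2\le5\sigma^4$. Hölder's inequality gives
$$\mathbf E|Y|\ge\sigma^3/(\mathbf EY^4)^{1/2}\ge\sigma/\sqrt5.$$
The expected gap between the loss and $\mathrm{opt}$ is therefore $\Omega(w\sqrt{\lambda m})=\Omega(\sqrt{w\lambda n})$, and some labeling attains it. This completes the proof of Theorem 1.

## 4 THE GENERAL CASE: ERROR RATIOS

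This section proves Theorem 2. We find a nearly optimal classifier together with a known bound on its excess error. We then cancel the excess by probing enough of its mistakes.

### 4.1 Algorithm

Fix a partition into $w$ chains. A monotone $F$ splits each chain into two *rays*: the points mapped to $1$ in ascending order, and the points mapped to $0$ in descending order. Any other monotone classifier differs from $F$ on a prefix of each ray. Let $e(t)$ count the errors of $F$ among the first $t$ points of a ray. Flipping that prefix changes the error by $t-2e(t)$.

An *$\alpha$-survey* of $F$, for $0<\alpha\le1$, probes the $i$-th point of each ray independently with probability $\min\{1,\Lambda/(\alpha^2i)\}$. It estimates $e(t)$ by $\hat e(t)$, weighting each sampled error by its inverse sampling probability. This is a variant of the relative-comparison coresets of [18].

**Proposition 2.** *An $\alpha$-survey has expected cost $O(w\alpha^{-2}\log^2n)$. With probability at least $1-n^{-2}/3$, it satisfies $|\hat e(t)-e(t)|\le\alpha t$ on every prefix of every ray.*

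*Proof.* See Appendix B. □

To compute the *noisy zone* $N(F)$, run a $\frac1{16}$-survey. On each ray take the longest prefix with $\hat e(t)\ge t/4$, and let $N(F)$ be the union of these prefixes.

The algorithm has five steps.

1. Run RPE to obtain $F_0$, and compute $h=|N(F_0)|$. If $h=0$, put $F_1=F_0$ and go to Step 5.
2. Put $\alpha_0=\min\{1,(w/h)^{1/3}\}$ and $\alpha=\max\{\alpha_0,\epsilon/200\}$.
3. Run an $\alpha$-survey of $F_0$. Let $\hat\Delta(G)$ be the resulting estimate of $\mathrm{err}(G)-\mathrm{err}(F_0)$. Choose a monotone $F_1$ minimizing $\hat\Delta(G)+2\alpha|G\oplus F_0|$.
4. If $\alpha=\alpha_0$, compute $N(F_1)$. Probe it in random order until $\lceil16\alpha h\rceil$ errors of $F_1$ have been seen or it is exhausted.
5. Probe each point of $P$ independently with probability $\min\{1,\epsilon_-+1/n\}$. Return $F_1$.

The objective in Step 3 is a sum of weights of individual points. Minimizing it is a minimum-weight closure problem, which reduces to minimum cut.

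### 4.2 Bounding the Error

Assume for now that all surveys are accurate.

**Lemma 5.** *For monotone $F$, the zone $N=N(F)$ satisfies:*

1. $\mathrm{err}(F,N)\ge3|N|/16$;
2. $\mathrm{err}(F,P\setminus N)\le k$;
3. *$|F^*\oplus F|\le4|N|$ for every optimal monotone $F^*$.*

*Proof.* A chosen prefix has $e(t)\ge t/4-t/16$, which gives Property 1. Every longer prefix has $e(t)<5t/16$, so flipping it adds at least $3t/8$ errors.

Among the prefixes on which $F^*$ differs from $F$, let $T$ be the total length of those extending beyond $N$. The others together remove at most $\mathrm{err}(F,N)$ errors. Hence
$$k\ge\mathrm{err}(F)-\mathrm{err}(F,N)+3T/8.$$
This gives Property 2. Since $k\le\mathrm{err}(F)$, it also gives $T\le8|N|/3$, so $|F^*\oplus F|\le|N|+T\le4|N|$. □

If $h=0$, then $F_0$ is optimal by Property 2. Otherwise, the objective in Step 3 is at least $\mathrm{err}(G)-\mathrm{err}(F_0)$ and exceeds it by at most $4\alpha|G\oplus F_0|$. Comparing $F_1$ with $F^*$ gives
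$$\mathrm{err}(F_1)\le k+16\alpha h. \tag{4}$$

If Step 4 runs, it leaves at most $k$ errors unprobed. This follows from (4) when it reaches its quota, and from Property 2 when it exhausts the zone.

If Step 4 is skipped, then $\alpha=\epsilon/200>0$. Property 1 gives $h\le\frac{16}3\mathrm{err}(F_0)$, so (4) is at most $k+\frac\epsilon2\mathrm{err}(F_0)$.

Recall that $\mathbf E[\mathrm{err}(F_0)]\le2k$, and that some survey fails with probability at most $n^{-2}$. The expected error before Step 5 is therefore at most $(1+\epsilon_+)k+1/n$. Step 5 multiplies it by at most $(1-\epsilon_-)(1-1/n)$. For $k\ge1$, the product is at most $(1+\epsilon)k$.

For $k=0$, RPE makes no errors. The first survey then sees none, so $h=0$ and the output is perfect.

### 4.3 Bounding the Probing Cost

Step 1 costs $O(w\log^2n)$ in expectation, and Step 5 at most $\epsilon_-n+1$. The surveys in Steps 3 and 4 cost $O(w\alpha^{-2}\log^2n)$.

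By Lemma 5(1), the random-order scan takes $O(\alpha_0h+1)$ probes in expectation. This is $O(w/\alpha_0^2)$ because $\alpha_0^3h\le w$. Moreover,
$$w/\alpha^2=O\big(w+\min\{w/\epsilon_+^2,\ w^{1/3}h^{2/3}\}\big).$$
Since $h=O(\mathrm{err}(F_0))$, Jensen's inequality bounds the expected total by $O(Q\log^2n)$. Failed surveys add $O(1)$ to this expectation, because the cost never exceeds $n$.

### 4.4 Lower Bounds

We treat the three terms of $Q$ separately. Every input below consists of $w$ mutually incomparable chains in the plane, with $n$ points in total.

**The Term $w$.** Give each chain a single random label. The minimum monotone error is $0$, so the algorithm may make no error. It must therefore probe every chain.

**The Term $\epsilon_-n$.** Choose $k$ disjoint blocks of $b=\lfloor n/k\rfloor\ge2$ points. In each block, label one uniformly random point $1$. Label everything else $0$. The minimum monotone error is at most $k$.

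Call a block *resolved* if its $1$ is probed or $b-1$ of its points are probed. Fix the algorithm's coins and the labels of the other blocks. Let $t$ be the number of points that the algorithm probes in this block when all answers from it are $0$, truncated at $b-1$.

The block is resolved with probability at most $2t/b$. The expected number of probes in it is at least $\sum_{i=1}^t(1-\frac{i-1}b)\ge t/2$. Hence
$$\Pr[\text{resolved}]\le4\,\mathbf E[\text{probes in the block}]/b. \tag{5}$$

In an unresolved block, the $1$ is uniform among $u\ge2$ unprobed points. Outputting $1$ on $x$ of them gives expected error $x+1-2x/u\ge1$. The total expected error is thus at least $k-4\mathbf E|Z|/b$. For $\epsilon<0$, this forces
$$\mathbf E|Z|\ge\epsilon_-kb/4\ge\epsilon_-n/8.$$

**The Middle Term.** We adapt the standard biased-coin argument [14, 18] to account for exemptions. Assume $k\ge w$, since otherwise this term is $O(w)$.

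Put $m=\lfloor2k/w\rfloor$ and $M=wm\in[k,2k]$. Give each chain $m$ *noisy* points at its top. Place the other $n-M$ points at the bottom of one chain and label them $0$. Every resulting labeling $y$ has minimum monotone error $k(y)\le M/2\le k$.

Fix $0<\gamma\le1/4$. Give each chain a hidden uniform bit, and let each of its noisy labels equal that bit independently with probability $1/2+\gamma$.

**Lemma 6.** *An algorithm with expected cost $q$ on this distribution satisfies*
$$\mathbf E[\mathrm{err}(F,P\setminus Z)-k(y)]\ge\gamma M\max\{0,\ 1-\gamma\sqrt{8q/w}\}-(\tfrac12+\gamma)q .$$

*Proof.* Predicting the hidden bits shows that $\mathbf E[k(y)]\le(\frac12-\gamma)M$.

Let $W$ count the noisy points at which $F$ differs from the hidden bit. Given the bits and the algorithm's observations, an unprobed noisy point is mislabeled with probability $\frac12+\gamma$ if it is counted by $W$, and $\frac12-\gamma$ otherwise. So the expected error is at least
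$$(\tfrac12-\gamma)M+2\gamma\,\mathbf EW-(\tfrac12+\gamma)q.$$

Let $q_i$ be the expected number of probes in chain $i$. Each probe contributes at most $16\gamma^2$ to the Kullback–Leibler divergence between the executions under the two values of its bit. Apply the chain rule in both directions and then Pinsker's inequality. The total variation distance between the executions is at most $\gamma\sqrt{8q_i}$.

Each noisy point of chain $i$ is therefore counted by $W$ with probability at least $(1-\gamma\sqrt{8q_i})/2$. By concavity, $\mathbf EW\ge\frac M2(1-\gamma\sqrt{8q/w})$. Also $W\ge0$, and the lemma follows. □

Take $\gamma=\max\{4\epsilon_+,(w/M)^{1/3}\}$. If $\gamma>1/4$, the middle term is $O(w)$ and there is nothing to prove. Otherwise, put $q_0=w/(32\gamma^2)\le\gamma M/32$.

If $q\le q_0$, Lemma 6 gives expected excess error at least $15\gamma M/32>\epsilon_+M/2$. This contradicts the ratio $1+\epsilon$. Hence
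$$q>q_0=\Omega\big(\min\{w/\epsilon_+^2,\ w^{1/3}k^{2/3}\}\big),$$
which completes the proof of Theorem 2.

**Remark on Prices above 1/2.** Fix $\lambda>1/2$ and take $\gamma=(w/M)^{1/3}$, with $k/w$ large enough that $\gamma\le\min\{1/4,(\lambda-1/2)/2\}$. By Lemma 6, the expected loss exceeds $\mathbf E[k(y)]$ by at least $\gamma M/2$ when $q\le q_0$, and by at least $(\lambda-\frac12-\gamma)q_0$ otherwise. Both quantities are $\Omega(w^{1/3}k^{2/3})$. So Theorem 1 extends to no larger price.

## 5 ARBITRARY CLASSES

This section proves Theorem 3. Identify classifiers that agree on $P$, and let $k$ now be the least error in $\mathbb C$. Inequality (1) still holds, and Sauer's lemma gives $\log|\mathbb C|=O(v\log n)$.

**Proposition 3.** *Fix $F_0\in\mathbb C$ and $T\subseteq P$. Every union of sets of the form $(F\oplus F_0)\setminus T$, with $F\in\mathbb C$, is the union of at most $s$ of those sets. There are at most $(n+1)^s$ such unions.*

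*Proof.* In a minimal subfamily with the same union, every set has a private point, and these points form a star. If the unions shatter a set of points, then each singleton of that set is the trace of a single $F\oplus F_0$, so the set is again a star. Now apply Sauer's lemma. □

These observations appear in related forms in [6, 12].

The algorithm finds a rough classifier, isolates a small region outside which no review rule improves on it, and runs an online learner inside that region. The idea of isolating a difficult region for separate treatment comes from Hanneke [11]. Constants are chosen so that all applications of Proposition 1 below hold together with probability at least $1-n^{-2}$. A failure adds $O(1)$ to the expected loss.

### 5.1 A Rough Classifier

**Lemma 7.** *With $O(sv\log^2n)$ expected probes, one can find $F^\circ\in\mathbb C$ with $\mathrm{err}(F^\circ)\le25k$, except on the failure event.*

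*Proof.* We use disagreement-based sampling [2]. Let $\Gamma=cv\log n$ and $\rho_j=n/2^j$. Start with $V_0=\mathbb C$ and any $F_0\in V_0$. We maintain that every member of $V_j$ differs from $F_j$ on at most $\rho_j$ points. By Proposition 3, the members of $V_j$ disagree on at most $s\rho_j$ points.

Probe these points independently at rate $\pi=\min\{1,32\Gamma/\rho_j\}$. Let $F_{j+1}\in V_j$ minimize the sample error, and put
$$V_{j+1}=\{F\in V_j:|F\oplus F_{j+1}|\le\rho_{j+1}\}.$$
Return $F_j$ once $\rho_j<1$. Each round costs $O(s\Gamma)$ probes in expectation.

Suppose an optimal $F^*$ lies in $V_j$. Extending the sample to all of $P$ would not change the minimizer. If $\pi<1$, Proposition 1 therefore gives
$$\mathrm{err}(F_{j+1})\le2k+8\Gamma/\pi=2k+\rho_j/4.$$
If $\pi=1$, the error is $k$. In both cases $|F^*\oplus F_{j+1}|\le3k+\rho_j/4$, so $F^*$ survives whenever $\rho_j\ge12k$.

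If $k=0$, the output is $F^*$. Otherwise, $F^*$ and the output both lie in the first $V_j$ with $\rho_j<12k$, so they differ on at most $24k$ points. □

### 5.2 Isolating a Region

Write $D_F=F\oplus F^\circ$ and $e(X)=\mathrm{err}(F^\circ,X)$.

**Lemma 8.** *With $O(s^2\log^4n/\lambda)$ expected probes, one can find $T\subseteq P$ with $\mathbf E[\lambda|T|]=O(\mathrm{opt}\cdot\log n+1)$ such that, except on the failure event,*
$$e(D_F\setminus T)\le\lambda|D_F\setminus T|\quad\text{for all }F\in\mathbb C. \tag{6}$$

*Proof.* Let $R=\lceil\log_2n\rceil+1$, $\delta=\lambda/(4R)$, and $\Gamma'=cs\log n$. Start with $T_0=\emptyset$ and all classifiers *alive*.

In round $j=0,\dots,R-1$, let $\mathcal U_j$ consist of all unions of sets $D_F\setminus T_j$ with $F$ alive, including the empty union. Let $U_j$ be its largest member. If $U_j$ is empty, stop. Otherwise put
$$\mu_j=\lambda/4+j\delta,\qquad \xi_j=\delta|U_j|/(24s),$$
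and proceed as follows.

1. Sample $U_j$ at rate $\min\{1,7R\Gamma'/\xi_j\}$. Let $\hat e$ be the inverse-probability estimate of $e$.
2. Choose $X_j\in\mathcal U_j$ maximizing $\hat e(X)-\mu_j|X|$, and put $T_{j+1}=T_j\cup X_j$.
3. Discard every alive $F$ with $|D_F\setminus T_{j+1}|>|U_j|/(2s)$.

Let $T$ be the final set. Proposition 3 gives $|U_{j+1}|\le|U_j|/2$, so $D_F\subseteq T$ for every $F$ that is never discarded. Each round costs $O(sR^2\Gamma'/\lambda)$ expected probes, which gives the stated total.

*Proof of (6).* The choice of $X_j$ implies $\hat e(X_j)\ge\mu_j|X_j|$. Since $\mathcal U_j$ is closed under unions, it also implies $\hat e(Y)\le\mu_j|Y|$ for every $Y=X\setminus X_j$ with $X\in\mathcal U_j$.

By Propositions 1 and 3, $\sqrt{\hat e}$ and $\sqrt e$ differ by at most $\sqrt{\xi_j/(7R)}$ on all differences of two members of $\mathcal U_j$. Square and apply the AM–GM inequality, using $\mu_j/\delta\le2R$. This yields
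$$e(X_j)\ge(\mu_j-\delta/3)|X_j|-\xi_j,\qquad e(Y)\le(\mu_j+\delta/3)|Y|+\xi_j. \tag{7}$$

Consider the later additions $W=T\setminus T_{j+1}$. This set has the form $X\setminus X_j$ with $X\in\mathcal U_j$, so the second inequality of (7) applies to it. It is also the disjoint union of the sets $X_i$ with $i>j$. Since $\sum_{i>j}\xi_i\le\xi_j$, the first inequality gives
$$e(W)\ge(\mu_j+2\delta/3)|W|-\xi_j.$$
Comparing the two bounds, $|W|\le6\xi_j/\delta=|U_j|/(4s)$.

Now let $F$ be discarded in round $j$, and put $Y=D_F\setminus T_{j+1}$. Then $\xi_j\le\delta|Y|/12$, so (7) gives
$$e(Y)\le(\mu_j+\delta)|Y|\le\lambda|Y|/2. \tag{8}$$
Moreover, $|D_F\setminus T|\ge|Y|-|W|\ge|Y|/2$. This proves (6).

*The size of $T$.* Let $(G,H)$ be an optimal rule. By (1) and Lemma 7,
$$|D_G|+|D_H|\le26\,\mathrm{opt}/\lambda.$$
Outside $D_G\cup D_H$, the classifier $F^\circ$ makes at most $\mathrm{opt}$ errors.

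In round $j$, let $X$ be the union of $D_F\setminus T_j$ over those $F\in\{G,H\}$ that are still alive. If no earlier estimate has failed, (8) gives $e(U_j\setminus X)=O(\mathrm{opt})$. The choice of $X_j$ gives
$$\mu_j|X_j|\le\hat e(U_j\setminus X)+\mu_j|X|.$$
The estimate is unbiased given the past, so the right side has expectation $O(\mathrm{opt})$. Summing over the rounds finishes the proof. □

The algorithm uses $F^\circ$ outside $T$. To see that this is safe, note that at any point $p$ the loss of $(G,H)$ is at least
$$e(\{p\})+\big(\mathbf 1[p\in D_G]+\mathbf 1[p\in D_H]\big)\big(\lambda-e(\{p\})\big).$$
This is an equality unless $p$ lies in both sets, where it follows from $2\lambda\le1$. Summing over $P\setminus T$ and using (6), the rule loses at least $e(P\setminus T)$ there.

### 5.3 Labeling the Region

**Lemma 9.** *Any given set $T$ can be labeled with expected loss exceeding that of the best review rule on $T$ by $O(\sqrt{\lambda|T|\,v\log n}+v\log n)$.*

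*Proof.* We use exponential weights with importance-weighted feedback [1]. The experts are all review rules, together with one expert that probes everything. Let $N$ be their number, and put $\eta=\min\{1/4,\sqrt{\ln N/(\lambda|T|)}\}$. Start with uniform weights and process $T$ in any order.

At a point, let $a_0,a_1,a_?$ be the normalized weights of the experts that output $0$, output $1$, and probe. Choose $b\in\{0,1\}$ with $a_b\ge a_{1-b}$, and put $a=a_{1-b}$. Probe with probability
$$q=\min\{1,\ a_?+a/\lambda+\eta\},$$
and otherwise output $b$.

Let $\ell_g$ be the loss of expert $g$ at this point. Let $\bar\ell$ and $\sigma^2$ be the weighted mean and variance of these losses. Multiply the weight of $g$ by $e^{-\eta z_g}$, where $z_g=(\ell_g-\bar\ell)/q$ if the point was probed and $z_g=0$ otherwise.

First, our expected loss at the point is at most $\bar\ell+\lambda\eta$:

- If $q=1$, it is $\lambda\le\lambda a_?+a+\lambda\eta\le\bar\ell+\lambda\eta$.
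- If $q<1$ and the label is $b$, it is $\lambda q=\bar\ell+\lambda\eta$.
- Otherwise, it is $1-(1-\lambda)q\le1-(1-\lambda)a_?-a=\bar\ell$.

Second, $\sigma^2/q\le2\bar\ell+\lambda$:

- If $q\ge1/2$, this follows from $\sigma^2\le\bar\ell$.
- If $q<1/2$ and the label is $b$, then $\sigma^2\le\lambda^2a_?+a\le\lambda q$.
- Otherwise, $\sigma^2\le1-a_b\le q$ and $\bar\ell\ge a_b\ge1/2$.

The values $z_g$ have weighted mean zero and satisfy $|\eta z_g|\le1$. Track the total weight using $e^{-x}\le1-x+x^2$, and take expectations. Writing $\bar L=\mathbf E\sum\bar\ell$, every expert $g$ with total loss $L_g$ satisfies
$$\bar L-L_g\le\frac{\ln N}\eta+\eta\,\mathbf E\sum\frac{\sigma^2}q\le\frac{\ln N}\eta+\eta(2\bar L+\lambda|T|).$$

The expert that probes everything gives $\bar L\le3\lambda|T|+2\ln N/\eta$. Substituting this back, our excess over any expert is $O(\ln N/\eta+\eta\lambda|T|)$, as required. □

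Add the price of the probes in Lemmas 7 and 8 to the losses inside and outside $T$. Jensen's inequality and $v\le s$ then give the first bullet of Theorem 3.

### 5.4 Lower Bounds

Take $m\ge1/\lambda$ copies of each of $v$ shattered points. A review rule can decide separately for each group whether to probe it or output $0$ on it. The argument of Section 3.3 therefore gives an additive term $\Omega(\sqrt{v\lambda n})$, with $\mathrm{opt}\le\lambda n$. This also covers the bound $\Omega(\lambda s)$ when $s=1$.

For $s\ge2$, take $s$ copies of each point of a star, and label them by $F_i$ for uniform $i\in\{1,\dots,s\}$. Then $\mathrm{opt}=0$. Let one probe reveal and exempt all copies of a point, which only helps the algorithm.

The star acts as a block of size $s$ in (5), and leaving it unresolved costs at least $s$ errors in expectation. With $q$ expected probes, the loss is at least
$$\lambda q+\max\{0,s-4q\}=\Omega(\lambda s).$$
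This completes the proof of Theorem 3.

## 6 CONCLUSIONS

Exempting probed points changes the complexity of monotone classification. An algorithm that starts without labels can match the best review rule in hindsight up to a square-root term. It can also match the error of the best monotone classifier with $\tilde O(w+w^{1/3}k^{2/3})$ probes.

Our bounds leave logarithmic gaps. For arbitrary classes, two larger questions remain. Can the term $s^2$ be reduced to $s$? Can the automatic verdicts always be made by a single member of the class, as they are for monotone classifiers?

## REFERENCES

[1] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. 2002. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing* 32, 1.

[2] M.-F. Balcan, A. Beygelzimer, and J. Langford. 2009. Agnostic active learning. *JCSS* 75, 1.

[3] R. Bar-Yehuda and S. Even. 1981. A linear-time approximation algorithm for the weighted vertex cover problem. *Journal of Algorithms* 2, 2.

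[4] G. Bartók, D. P. Foster, D. Pál, A. Rakhlin, and C. Szepesvári. 2014. Partial monitoring: classification, regret bounds, and algorithms. *Mathematics of Operations Research* 39, 4.

[5] O. Bousquet and N. Zhivotovskiy. 2021. Fast classification rates without standard margin assumptions. *Information and Inference* 10, 4.

[6] J. Brakensiek and V. Guruswami. 2025. Redundancy is all you need. In *STOC*.

[7] C. K. Chow. 1970. On optimum recognition error and reject tradeoff. *IEEE Transactions on Information Theory* 16, 1.

[8] R. P. Dilworth. 1950. A decomposition theorem for partially ordered sets. *Annals of Mathematics* 51, 1.

[9] I. P. Fellegi and A. B. Sunter. 1969. A theory for record linkage. *Journal of the American Statistical Association* 64, 328.

[10] A. Gangrade, A. Kag, A. Cutkosky, and V. Saligrama. 2021. Online selective classification with limited feedback. In *NeurIPS*.

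[11] S. Hanneke. 2025. Agnostic active learning is always better than passive learning. In *NeurIPS*.

[12] S. Hanneke and L. Yang. 2015. Minimax analysis of active learning. *JMLR* 16.

[13] D. P. Helmbold, N. Littlestone, and P. M. Long. 2000. Apple tasting. *Information and Computation* 161, 2.

[14] M. Kääriäinen. 2006. Active learning in the non-realizable case. In *ALT*.

[15] N. Puchkin and N. Zhivotovskiy. 2021. Exponential savings in agnostic active learning through abstention. In *COLT*.

[16] S. Sabato, A. D. Sarwate, and N. Srebro. 2013. Auditing: active learning with outcome-dependent query costs. In *NIPS*.

[17] Y. Tao. 2018. Entity matching with active monotone classification. In *PODS*.

[18] Y. Tao. 2025. Monotone classification with relative approximations. arXiv:2506.10775.

[19] Y. Tao and Y. Wang. 2021. New algorithms for monotone classification. In *PODS*.

## A: PROOF OF PROPOSITION 1

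Let $\mu=\mathbf EX$. The case $\mu=0$ is trivial, so assume $\mu>0$ and put $D(a)=a\ln(a/\mu)-a+\mu$.

The Chernoff bounds state that $\Pr[X\ge a]\le e^{-D(a)}$ for $a\ge\mu$, and $\Pr[X\le a]\le e^{-D(a)}$ for $0\le a\le\mu$. Applying $\ln z\ge1-1/z$ to $z=\sqrt{a/\mu}$ gives $D(a)\ge(\sqrt a-\sqrt\mu)^2$, which also holds at $a=0$.

Take $\sqrt a=\sqrt\mu\pm\sqrt x$. The lower tail is empty when $\mu<x$.

## B: PROOF OF PROPOSITION 2

There are at most $2w$ rays, and each has expected cost at most $\sum_{i\le n}\Lambda/(\alpha^2i)$. This gives the cost bound.

Fix a prefix of length $t$. Points sampled with probability $1$ contribute no deviation. Every other summand of $\hat e(t)$ lies in $[0,\alpha^2t/\Lambda]$ and has mean at most $1$, so the total variance is at most $\alpha^2t^2/\Lambda$. Bernstein's inequality gives
$$\Pr[|\hat e(t)-e(t)|>\alpha t]\le2\exp\Big(-\frac{\Lambda}{2+2\alpha/3}\Big)\le2e^{-3\Lambda/8}.$$
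A union bound over the $n$ nonempty prefixes finishes the proof.
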